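# Second-Order Optimal Scheduling for Urgency of Information in Large Heterogeneous Networks with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ terminals share $K$ unreliable channels, the index scheme of Zheng, Zhou and Niu keeps the average Urgency of Information (UoI) below an explicit bound $B$ of order $N$. We determine the optimal UoI up to $o(\ln N)$ as $N\to\infty$. We assume Gaussian error increments, fixed $K$, bounded context weights that are i.i.d. in time, and terminal parameters bounded away from zero and infinity. The terminals may all be different. The optimum is $B/6+\Gamma^*\ln N+o(\ln N)$, with $\Gamma^*$ in closed form. The lower bound holds for every causal scheme, and a new closed-form index attains it. The original scheme has the same leading term, but its logarithmic coefficient exceeds $\Gamma^*$ unless all nominal delivery rates are equal.

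## I. Introduction

A remote controller acts on estimates of its terminals' status, and only a few of these estimates can be refreshed in each slot. Zheng, Zhou and Niu [1] measure the resulting loss by the Urgency of Information (UoI), a context-weighted estimation error. Their main result [1, Theorem 2] bounds the average UoI of an index scheme by a quantity $B$. They give no lower bound, so the quality of both the bound and the scheme is left open.

For one Wiener source, threshold sampling at rate $r$ has mean square error $\sigma^2/(6r)$ [2], [3]. Ref. [4] obtains an approximate analogue for identical sources under random access, and [5] derives the Whittle index for several Gauss–Markov sources. Classical optimality results for such indices are of first order and let $K$ grow with $N$ [6]. Identical particles with removal of the outermost one have been studied through hydrodynamic limits [7], [8]. The work closest to ours is that of Vilk, Assaf and Meerson [9]. From a linearized Langevin equation with a cutoff, they predict a logarithmic factor in the variance of the radius of identical Brownian particles whose farthest member is reset. That prediction suggests the order of our correction. It does not address unequal terminals or optimization over schemes.

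Under Assumption 1 below (Gaussian increments, fixed $K$, bounded parameters), this paper makes three contributions.

1. Every causal scheme is shown to have average UoI at least $B/6+\Gamma^*\ln N-O(\ln\ln N)$.
2. The UoI of a family of index schemes is determined up to $o(\ln N)$. For the scheme of [1], this replaces the bound $B$ by a two-term expansion with leading term $B/6$.
3. A new index is shown to attain both terms of the lower bound.

Section II states the model and results. Section III develops tools valid for all schemes. Section IV proves the lower bound, Section V analyzes the index schemes, and Section VI concludes. Lemmas are proved in the appendices.

## II. Multi-Terminal Scheduling

### A. System Model

As in [1, Sec. IV], the estimation errors obey
$$Q_{i,t+1}=(1-U_{i,t}S_{i,t})Q_{i,t}+A_{i,t},\qquad U_{i,t}\in\{0,1\},\quad \sum_iU_{i,t}\le K.\tag{1}$$
The decisions $U_{i,t}$ may be randomized. They may depend on the past, on $\boldsymbol Q_t$, and on the next weights $\boldsymbol\omega_{t+1}$. The average UoI is
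$$\bar F=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_i\mathrm E[\omega_{i,t}Q_{i,t}^2].$$

**Assumption 1.** The increments $A_{i,t}\sim\mathcal N(0,\sigma_i^2)$, channel states $S_{i,t}\sim\mathrm{Bernoulli}(p_i)$ and weight vectors $\boldsymbol\omega_t$ are mutually independent. The $\boldsymbol\omega_t$ are identically distributed with means $\bar\omega_i$, and $\boldsymbol Q_0$ is deterministic. The numbers $K$ and $C_0$ are fixed, $p_i,\sigma_i,\bar\omega_i\in[1/C_0,C_0]$, and $0\le\omega_{i,t}\le C_0$.

Throughout, $N$ is large. Put
$$d_i=\sqrt{\frac{\bar\omega_i\sigma_i^2}{p_i}},\qquad \pi_i=\frac{Kd_i}{\sum_jd_j},\qquad r_i=p_i\pi_i,\qquad B=\frac1N\sum_i\frac{\bar\omega_i\sigma_i^2}{r_i}.$$
Here $B$ is the optimized bound of [1], and $r_i$ is the nominal delivery rate. An unsubscripted $\pi$ is the circle constant. We also write
$$R=\sqrt N,\qquad \ell=\sqrt{\ln N},\qquad b_i=r_i^{-1/2}\asymp R,\qquad X_{i,t}=\frac{|Q_{i,t}|}{\sigma_i},\qquad Y_{i,t}=X_{i,t}-b_i.$$

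### B. Scheduling Schemes

**Definition 1.** Let $\gamma_i\in[1/C_1,C_1]$ with $C_1$ fixed, and let
$$I_{i,t}=(b_i/\gamma_i)\ln(X_{i,t}/b_i).$$
A *$\gamma$-rule* schedules a set $\mathcal U_t$ of exactly $K$ terminals, with $I_{j,t}\ge I_{i,t}-1$ whenever $j\in\mathcal U_t$ and $i\notin\mathcal U_t$.

The index of [1] is $\big(\bar\omega_i(1/r_i-1)+\omega_{i,t+1}\big)p_iQ_{i,t}^2$. It equals a common factor times $(1+O(1/N))X_{i,t}^2/b_i^2$, so that scheme is a $\gamma$-rule with $\gamma_i=b_i/R$.

**Definition 2.** The proposed scheme schedules the $K$ terminals with the largest
$$\sqrt{r_i}\,\ln\big(r_iQ_{i,t}^2/\sigma_i^2\big).\tag{2}$$
It is a $\gamma$-rule with $\gamma_i=b_i^2/N$.

### C. Main Results

Let $v=\sum_i\pi_i(2-p_i)/p_i$, and define the coefficients
$$\Gamma(\gamma)=\frac{vB}{3\pi K}\,\frac{\sum_i\pi_ir_i\gamma_i^2}{(\sum_i\pi_i\gamma_i)^2},\qquad \Gamma^*=\frac{vB}{3\pi K\sum_ip_i^{-1}}.$$
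Both are of order one. All estimates below are uniform given $K,C_0,C_1$.

**Theorem 1.** Under Assumption 1, every scheme satisfies
$$\bar F\ge B/6+\Gamma^*\ln N-C\ln\ln N.$$

**Theorem 2.** Under Assumption 1, every $\gamma$-rule satisfies
$$\bar F=B/6+\Gamma(\gamma)\ln N+o(\ln N).$$

Since $\Gamma(\gamma)=\Gamma^*$ when $\gamma_i\propto1/r_i$, scheme (2) attains
$$\inf\bar F=B/6+\Gamma^*\ln N+o(\ln N).$$
For the scheme of [1], the Cauchy–Schwarz inequality gives
$$\frac{\Gamma(\gamma)}{\Gamma^*}=\frac{K\sum_ip_i^{-1}}{\big(\sum_i\sqrt{\pi_i/p_i}\big)^2}\ge1,$$
with equality exactly when all $r_i$ agree. This ratio is unbounded as $C_0$ grows. For example, take $p_i=1$, with $d_i=\epsilon^{-2}$ for a fraction $\epsilon$ of the terminals and $d_i=1$ for the rest. The ratio then exceeds $1/(4\epsilon)$.

## III. Tools for Arbitrary Schemes

Constants $c,C>0$ may change between lines, and $Z$ is standard normal. We write $W=O_*(h)$ if $\|W\|_q\le C_qh$ for every finite $q$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-m})$ for every $m$. We discard such failures only for variables with polynomially bounded moments. For deterministic coefficients $\xi_i$, we write $W[\xi]=\sum_i\xi_iW_i$.

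### A. UoI and the Errors at Transmission

The next lemma is a discrete form of the fourth-moment identity used in [3]. Let $\tilde Y_i=(X_i^2-b_i^2)/(2b_i)=Y_i+Y_i^2/(2b_i)$.

**Lemma 1.** For every scheme with $\bar F<\infty$, there is a stationary causal process obeying (1) such that
$$\mathrm E[U_iX_i^2]=1/p_i,\quad\text{equivalently}\quad \pi_i-\mathrm EU_i=2\mathrm E[U_i\tilde Y_i]/b_i,\tag{3}$$
and
$$\bar F\ge\frac B6+\frac{2B}{3K}\mathrm E\sum_iU_ir_i\tilde Y_i^2+\frac B{6K}\Big(K-\mathrm E\sum_iU_i\Big)-C.\tag{4}$$
For a $\gamma$-rule, this process also obeys Definition 1, $\max_iX_i=O_*(R)$, and the two sides of (4) differ by $O(1)$.

*Proof:* See Appendix A. ∎

We work with this stationary process from now on.

### B. Heat-Kernel Test Functions

Let $\varphi_u$ be the $\mathcal N(0,u)$ density. For $\beta\asymp R$, define
$$\phi_\beta(x,u)=\sum_{j\in\mathbb Z}\varphi_u(x-(2j+1)\beta),\quad a_\beta(x,u)=\phi_\beta(x,u)-\phi_\beta(0,u),\quad g_\beta(u)=a_\beta(\beta,u).$$
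A periodic heat kernel also appears in the linearized calculation of [9]. The wrapped normal density $\phi_\beta$ is even, $2\beta$-periodic and increasing on $[0,\beta]$. Its Fourier series gives
$$\big|\partial_x^m\big(\phi_\beta-\tfrac1{2\beta}\big)\big|\le Cu^{-(m+1)/2}e^{-cu/N},\qquad m=0,1,2.\tag{5}$$

Hats denote Laplace transforms in $u$, with variable $\lambda=k^2/2$. Summing $\hat\varphi(x)=e^{-k|x|}/k$ gives, for $0\le x\le\beta$,
$$\hat a_\beta=\frac{\cosh kx-1}{k\sinh k\beta},\qquad \int_0^\infty a_\beta\,du=\frac{x^2}{2\beta},\qquad \frac1{\hat g_\beta}=k\coth\frac{k\beta}2=\frac2\beta\sum_{j\in\mathbb Z}\frac{\lambda}{\lambda+\lambda_j},\tag{6}$$
where $\lambda_j=2\pi^2j^2/\beta^2$.

Let $\chi(y,u)=\varphi_u(0)-\varphi_u(y)$, so that $\int_0^\infty\chi\,du=|y|$. The terms $j\ne0$ of $\phi_\beta(\beta+y,u)$ sum to an even function of $y$, with second derivative $O((N+u)^{-3/2})$ on $|y|\le\beta$. Hence
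$$0\le g_\beta(u)-a_\beta(\beta+y,u)\le\chi(y,u)+Cy^2(N+u)^{-3/2}.\tag{7}$$
This extends to all $y$, because the middle expression is largest at $|y|=\beta$.

### C. Martingale Identities

Fix a slot $t$. In sums over integer $u$, variables are read at slot $t+1-u$. Let $f_i$ be bounded and even, with $\mathrm Ef_i(x+Z,u)=f_i(x,u+1)$. Put
$$a_i=f_i(X_i,u)-f_i(0,u),\qquad \Phi_u=\sum_i\frac{f_i(X_i,u)}{p_i},\qquad G_u=\sum_i\frac{f_i(X_i,u)^2}{p_i^2}.$$
Given the past and the current decisions, the next values of the $f_i$ are independent with means $f_i-p_iU_ia_i$. Therefore
$$\mathcal M=\Phi_{u_0}-\Phi_{u_1}+\sum_{u_0<u\le u_1}\sum_iU_ia_i\tag{8}$$
is a sum of martingale differences, one for each slot and terminal. Their conditional variances telescope to
$$\langle\mathcal M\rangle=G_{u_0}-G_{u_1}+\mathcal V-\mathcal M',\qquad \mathcal V=\sum_{u_0<u\le u_1}\sum_iU_ia_i\Big(\frac{2f_i}{p_i}-a_i\Big).\tag{9}$$
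Here $\mathcal M'$ is the martingale part of $G$. Squaring is Lipschitz on bounded sets, so $\|\mathcal M'\|_2\le C\sup|f_i|\,\|\mathcal M\|_2$.

In integrals over $u\in(0,\infty)$, the variables $U_i,X_i$ are read at slot $\lfloor t-u\rfloor$, and $t$ may be real. For $\beta=(\beta_i)$, define
$$\rho_i^\beta(t)=\frac{\phi_{\beta_i}(X_{i,\lfloor t\rfloor},1)}{p_i},\qquad H_i^\beta(t)=\frac1{2p_i\beta_i}-\int U_ia_{\beta_i}(X_i,u)\,du,$$
$$V_i^\beta(t)=\int g_{\beta_i}(u)(\pi_i-U_i)\,du,\qquad L_i^\beta(t)=\int U_i\big(g_{\beta_i}(u)-a_{\beta_i}(X_i,u)\big)du\ge0.$$
Thus $\rho$ is a smoothed count of the errors near $\beta$, and $H$ predicts it from past transmissions. By (6),
$$H_i^\beta=\pi_i\frac{b_i^2-\beta_i^2}{2\beta_i}+V_i^\beta+L_i^\beta.\tag{10}$$

Let $M_i^\beta(t)$ be terminal $i$'s part of (8) at slot $\lfloor t\rfloor$, with $f_i=\phi_{\beta_i}$, $u_0=1$ and $u_1=\infty$. At most $K$ terminals transmit per slot and $|\partial_ua_\beta|\le Cu^{-3/2}$. Comparing sums with integrals therefore gives
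$$\sum_i|\rho_i^\beta-H_i^\beta-M_i^\beta|\le C.\tag{11}$$
We omit the superscript when $\beta=b$.

**Lemma 2.** For bounded $\xi_i\ge0$ and $\beta_i\asymp R$,
$$\mathrm E\,e^{(\rho^\beta[\xi]/2-H^\beta[\xi])/\ell}\le C,\qquad \mathrm E\,e^{(H^\beta[\xi]-2\rho^\beta[\xi])/\ell}\le C.$$

*Proof:* See Appendix B. ∎

**Lemma 3.** Suppose $\mathrm E\sum_iU_iY_i^2\le C\ell^2$. Let $f_i=\phi_{\beta_i}$ and $|\xi_i|\le C$.

(a) If $|\beta_i-b_i|\le\ell^{13}$, $1\le u_0\le\ell^{13}$ and $u_1\ge\lfloor N/\ell^4\rfloor$, then $\mathcal V\le C\ell^2$ surely, and $\mathrm E\mathcal V=\frac v{2\pi}\ln N+O(\ln\ell)$.

(b) If $|\beta_i-b_i|\le C\ell$, then $\mathrm E\Phi_u\le C(\ell+\sqrt u)$, $\mathrm EG_u\le C\ell$ and $\|M[\xi]\|_2\le C\ell$. Moreover,
$$\|M^\beta[\xi](t+m)-M[\xi](t)\|_2\le C\sqrt\ell\qquad(m=0,\dots,\lfloor\ell^4\rfloor).$$

(c) For integers $1\le s\le N$,
$$\mathrm E\Big|\frac1s\sum_{m=1}^s\sum_i\xi_i(U_{i,t-m}-\pi_i)\Big|\le\frac{C\ell}{\sqrt s}.$$

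*Proof:* See Appendix C. ∎

## IV. UoI Lower Bound

We show that the errors at transmission must absorb a martingale whose variance is of order $\ln N$.

*Proof of Theorem 1:* We may assume $\bar F\le B/6+\Gamma^*\ln N$. Since $|\tilde Y_i|\ge|Y_i|/2$, (4) gives
$$\mathrm E\sum_iU_i(Y_i^2+\tilde Y_i^2)\le C\ell^2,\qquad K-\mathrm E\sum_iU_i\le C\ell^2/N.$$
For $\psi(x)=(|x|-b_i)_+^2$, considering $|x|\le b_i$ and $|x|>b_i$ separately shows that
$$\mathrm E\psi(x+Z)-\psi(x)\ge\tfrac12\mathrm P(|x+Z|>b_i+1).$$
Stationarity then gives $\sum_i\mathrm P(Y_i>1)\le C\ell^2$.

*Step 1: Linearization.* Apply (8) with $d=u_0=\lceil\ell^{12}\rceil$, $u_1=\lfloor N/\ell^4\rfloor$ and $f_i=\phi_{b_i+d}$. Then
$$\mathrm E\Phi_{u_0}\le C\ell^2d^{-1/2}+CNe^{-cd}\le C\ell^{-4}.$$
Let $\tau_u=(d/u)\varphi_u(d)$. This is a unimodal probability density in $u$ with maximum $O(d^{-2})$, so $\sum_u\tau_u\le1+O(d^{-2})$. For $u\le u_1$, Taylor expansion at $X_i=b_i$ gives
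$$a_i=\varphi_u(d)+\tau_uY_i+O\big(Y_i^2u^{-3/2}+(1+|Y_i|)e^{-c\ell^4}\big).$$
Consequently
$$\mathcal M=\sum_u\tau_u\sum_iU_i\tilde Y_i+\Big(K\sum_u\varphi_u(d)-\Phi_{u_1}\Big)+\varepsilon.\tag{12}$$
The error $\varepsilon$ collects $\Phi_{u_0}$, the Taylor remainders, the idle channels and $\tilde Y_i-Y_i$. The bounds above give $\mathrm E|\varepsilon|\le C\ell^{-4}$ and $\|\varepsilon\|_2\le N^C$.

*Step 2: Truncation.* By (8), $\mathrm E\Phi_{u_1}\le C\sqrt{u_1}$. Hence $\mathrm EG_{u_0}+\mathrm EG_{u_1}\le C$. By (9) and Lemma 3(a), $\mathrm E(\langle\mathcal M\rangle-C_2\ell^2)_+\le C$ for some constant $C_2$.

The martingale differences are bounded by $1$. Order them by slot and terminal, and stop just before the accumulated conditional variance would exceed $C_2\ell^2+1$. This discards conditional variance at most $(\langle\mathcal M\rangle-C_2\ell^2)_+$. The stopped sum $\mathcal M^*$ thus satisfies
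$$m_*:=\mathrm E[\mathcal M\mathcal M^*]=\mathrm E(\mathcal M^*)^2=\frac v{2\pi}\ln N+O(\ln\ell).$$

Freedman's inequality [10] states that a martingale with differences bounded by $1$ and total conditional variance at most $s$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2s+2x)}$. It gives $\|\mathcal M^*\|_4\le C\ell$. Splitting at $|\mathcal M^*|=\ell^3$, it also gives $\mathrm E|\varepsilon\mathcal M^*|=o(1)$.

*Step 3: Correlation.* The bracket in (12) is known before the martingale starts, so it is orthogonal to $\mathcal M^*$. By Cauchy–Schwarz,
$$(m_*-o(1))^2\le\Big(\sum_u\tau_u\Big)\mathrm E\Big[\sum_iU_ir_i\tilde Y_i^2\Big]\;\mathrm E\Big[(\mathcal M^*)^2\sum_u\tau_u\sum_iU_ib_i^2\Big].$$
Replacing $\tau$ by its moving average over $d$ lags changes it by $O(1/d)$ in total absolute value. Lemma 3(c) with $s=d$ therefore shows that the bounded variable $\sum_u\tau_u\sum_i(U_i-\pi_i)b_i^2/N$ has $L^1$ norm $O(\ell^{-5})$. Its $L^2$ norm is then $O(\ell^{-5/2})$.

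Since $\pi_ib_i^2=1/p_i$, the last expectation is at most $(m_*+o(1))\sum_ip_i^{-1}$. Thus
$$\mathrm E\sum_iU_ir_i\tilde Y_i^2\ge\frac{m_*-C}{\sum_ip_i^{-1}},$$
and (4) proves the theorem. ∎

## V. Performance Analysis of the Index Schemes

Fix a $\gamma$-rule, and put
$$D_t=\max_{i\in\mathcal U_t}|Y_{i,t}|,\qquad \Upsilon_t=\min_{i\in\mathcal U_t}\frac{Y_{i,t}}{\gamma_i},\qquad e_i(t)=\pi_i\gamma_i\Upsilon_{\lfloor t\rfloor}-V_i(t).$$

### A. Interaction Between Unequal Terminals

The kernels $g_{b_i}$ differ at lags of order $N$. To handle this, call a deterministic family $\alpha=(\alpha_i)$ *slow* if $\alpha_i(u)=0$ for $u\le0$ and
$$|\alpha_i(u)|+N|\alpha_i'(u)|\le CN^{-1}e^{-cu/N}.$$
Write $\alpha\star W=\sum_i\alpha_i*W_i$, where $*$ is convolution in time.

**Lemma 4.** (a) For $\beta,\beta'\asymp R$, there is a slow $\alpha$ with $g_{\beta'}=g_\beta+\frac{\beta'-\beta}R\,\alpha*g_\beta$.

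(b) There is a slow family $\alpha^0$ with $V[1]=-\alpha^0\star V=\alpha^0\star e$.

*Proof:* See Appendix D. ∎

Let $\mathsf P(h)$ be the statement that $\alpha\star V=O_*(h)$ for all slow families, uniformly given their constants. Suppose it holds, and let $\beta_i=b_i+w_i$ with $|w_i|\le w\le\min_jb_j/2$. For bounded $\xi$, (10) and Lemma 4(a) give
$$H^\beta[\xi]=\sum_i\xi_i\big(V_i-\pi_iw_i+L_i^\beta\big)+O(w^2/R)+O_*(wh/R).\tag{13}$$

### B. Concentration of the Scheduled Errors

We start with a coarse bound and then sharpen it.

**Lemma 5.** W.o.p., $\max_iY_i\le CR^{0.7}$. Moreover, $\mathsf P(R^{0.7})$ holds.

**Lemma 6.** For every sufficiently large $q$, $\|D\|_q\le C_q(\ell+\|V[1]\|_q)$.

**Lemma 7.** $\mathsf P(\ell)$ holds, $D=O_*(\ell)$, and $(e[\xi])_-=O_*(\ell)$ for bounded $\xi\ge0$.

*Proofs:* See Appendices E, F and G. ∎

### C. Proof of Theorem 2

By Lemma 7, Lemma 3 applies. Put $\tilde e_i=e_i-M_i$.

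*Step 1: $\mathrm E(\tilde e[\xi])_-=o(\ell)$, uniformly over bounded $\xi\ge0$.* Fix $\epsilon>0$ and $|z|\le\ell/\epsilon$, and take $\beta_i=b_i+\gamma_iz$. By (11), (13), Lemma 3(b) and $L_i^\beta\ge0$,
$$\sum_i\xi_i(V_i+M_i-\pi_i\gamma_iz)\le\rho^\beta[\xi]+o(\ell)\quad\text{in probability}.$$
On $\{\Upsilon\le z-\epsilon\ell\}$, every unscheduled terminal has $X_i\le\beta_i-c\epsilon\ell$. On that event,
$$\rho^\beta[\xi]\le C+Ce^{-c\epsilon^2\ell^2}\Phi_2,$$
and $\mathrm E\Phi_2=O(\ell)$.

Apply this to the finitely many $z\in\epsilon\ell\mathbb Z$ with $|z|\le\ell/\epsilon$. Let $N\to\infty$ and then $\epsilon\to0$. Since $\Upsilon/\ell$ is tight, $(\tilde e[\xi])_-/\ell\to0$ in probability. It is bounded in $L^2$ by Lemmas 3 and 7, which proves the claim.

*Step 2: $\mathrm E|\tilde e[\xi]|=o(\ell)$, uniformly over bounded $\xi$.* By (3) and (6), $\mathrm EV_i=\mathrm E[U_i\tilde Y_i]\ge\mathrm E[U_iY_i]$. Hence
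$$\mathrm E\,\tilde e[1/\gamma]\le-\mathrm E\sum_{i\in\mathcal U}(Y_i/\gamma_i-\Upsilon)\le0.$$
Together with Step 1, this gives
$$\mathrm E|\tilde e[1/\gamma]|=o(\ell),\qquad \mathrm E\sum_{i\in\mathcal U}|Y_i-\gamma_i\Upsilon|=o(\ell).\tag{14}$$
For $|\xi_i|\le1/\gamma_i$, write $\pm\tilde e[\xi]=\tilde e[1/\gamma]-\tilde e[1/\gamma\mp\xi]$ and apply Step 1 again.

*Step 3: The second moment of $\Upsilon$.* Lemma 4(b) gives
$$\Big(\sum_i\pi_i\gamma_i\Big)\Upsilon=M[1]+\tilde e[1]+\alpha^0\star\tilde e+\alpha^0\star M.$$
The two middle terms are $o(\ell)$ in $L^1$ by Step 2.

For the last term, split each martingale at lag $N/\ell$. The older part has variance $O(\ell)$ by (5), (9) and Lemma 3(b). The newer parts have variance $O(\ell^2)$ and are orthogonal at times more than $N/\ell+1$ apart. Thus $\|\alpha^0\star M\|_2^2=O(\ell)$.

By (5),
$$L[1]\le C\int\min(u^{-1/2},D^2u^{-3/2})\,du=O_*(\ell).$$
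So $H[1]=O_*(\ell)$, and Lemma 2 and (11) give $M[1]=O_*(\ell)$. Interpolating between $L^1$ and $L^4$,
$$\Big\|\Big(\sum_i\pi_i\gamma_i\Big)\Upsilon-M[1]\Big\|_2=o(\ell).\tag{15}$$
By (9) and Lemma 3,
$$\mathrm E\Upsilon^2=\frac{v\ln N}{2\pi(\sum_i\pi_i\gamma_i)^2}+o(\ln N).$$

*Step 4: The cost.* Lemma 1, (14) and $D=O_*(\ell)$ give
$$\bar F=\frac B6+\frac2{3K}\mathrm E\Big[\Upsilon_t^2\sum_i\xi_iU_{i,t}\Big]+o(\ln N),\qquad \xi_i=Br_i\gamma_i^2=O(1).$$
Let $s=\lfloor\ell^4\rfloor$. By (15) and Lemma 3(b), $\|\Upsilon_{t-m}-\Upsilon_t\|_2=o(\ell)$ uniformly for $m\le s$. By stationarity, we may therefore replace $U_{i,t}$ by its average over the preceding $s$ slots. By Lemma 3(c) and $\Upsilon=O_*(\ell)$, we may then replace that average by $\pi_i$. Each replacement costs $o(\ln N)$. Substituting $\mathrm E\Upsilon^2$ proves the theorem. ∎

## VI. Conclusions

Under Assumption 1, the optimal average UoI is one sixth of the bound in [1], plus an explicit logarithmic term, up to $o(\ln N)$. Index (2) attains this value and needs only the means of the context weights. Our results are asymptotic in $N$. They do not cover non-Gaussian increments or growing $K$, where the bound of [1] still applies.

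## Appendix A: Proof for Lemma 1

Drop the index $i$. Since $\omega_{t+1}$ is independent of $X_t$,
$$\mathrm E[\omega_{t+1}X_{t+1}^2]=\bar\omega(\mathrm EX_t^2+1)-p\,\mathrm E[\omega_{t+1}U_tX_t^2].$$
Also $p\,\mathrm E[U_tX_t^2]=1+\mathrm EX_t^2-\mathrm EX_{t+1}^2$, whose time average is at most $1+o(1)$. Replacing the weights by their means thus changes $\bar F$ by $O(1)$.

Choose horizons attaining the resulting limsup, and shift the process by a uniform time within each horizon. The second moments are bounded, so a subsequence converges weakly to a stationary process. The dynamics, the independence of $(\boldsymbol S_t,\boldsymbol A_t)$ from the past and current decisions, and Definition 1 all pass to the limit. The limit has finite second moments, which gives (3).

For $\psi(x)=(x^2-b^2)^2/6$, direct calculation gives
$$\mathrm EX_{t+1}^2=\frac{b^2}3+\frac12+p\,\mathrm E\Big[U_t\Big(\psi(X_t)-\frac{b^4}6\Big)\Big]+\mathrm E\psi(X_{t+1})-\mathrm E\psi(X_t).$$
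Average in time, and use $\psi\ge0$ and Fatou's lemma. Multiplying by $\bar\omega_i\sigma_i^2/N=B\pi_ir_i/K$ and summing gives (4).

For a $\gamma$-rule and large fixed $m$, let $W_i=e^{mI_i/R}=(X_i/b_i)^{m_i}$, where $m_i\asymp m$. Let $W^*=\max_iW_i$. Deliveries lower $\sum_iW_i$ by at least $c_mW^*$ in conditional mean. Since
$$\mathrm E|x+Z|^{m_i}-|x|^{m_i}\le C_m(1+|x|^{m_i-2}),$$
the noise raises it by at most $C_m(1+(W^*)^{1-c/m})$. The long-run average of $\mathrm EW^*$ is therefore at most $C_m$. This gives $\max_iX_i=O_*(R)$ and convergence of all moments in the weak limit. The displayed identity, applied in stationarity, then gives equality in (4) up to $O(1)$.

## Appendix B: Proof for Lemma 2

For $\vartheta=\pm1/\ell$, let
$$\Pi_u=\prod_i\big(1+\vartheta\xi_i\phi_{\beta_i}(X_i,u)/p_i\big).$$
By conditional independence and (5), the conditional mean of $\Pi_{u-1}$ is
$$\Pi_u\prod_i\Big(1-\frac{\vartheta\xi_iU_ia_i}{1+\vartheta\xi_i\phi_{\beta_i}/p_i}\Big)\le\Pi_u\exp\Big(-\vartheta\sum_i\xi_iU_ia_i+C\vartheta^2u^{-1}e^{-cu/N}\Big).$$
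The last terms in the exponent sum to $O(1)$ over $u$. Also $\lim_{u\to\infty}\Pi_u\le\exp\big(\vartheta\sum_i\xi_i/(2p_i\beta_i)\big)$. Iterating, and replacing the sum by an integral as in (11), gives $\mathrm E[\Pi_1e^{-\vartheta H^\beta[\xi]}]\le C$.

Finally, $\ln\Pi_1\ge\vartheta\rho^\beta[\xi]/2$ for $\vartheta>0$, and $\ln\Pi_1\ge2\vartheta\rho^\beta[\xi]$ for $\vartheta<0$.

## Appendix C: Proof for Lemma 3

(a) The term of $\mathcal V$ at lag $u$ is $O(u^{-1}e^{-cu/N})$. This gives the sure bound, and lags outside $[\ell^{26},N/\ell^4]$ contribute $O(\ln\ell)$. Inside that range, both $f_i$ and $a_i$ equal
$$(2\pi u)^{-1/2}+O\big((X_i-\beta_i)^2u^{-3/2}+e^{-c\ell^4}\big).$$
By (3), $\sum_i|\mathrm EU_i-\pi_i|\le C\ell/R$. Summing over $u$ proves (a).

(b) By (3), (6) and (11),
$$\mathrm E\Phi_1=\sum_i\frac{\mathrm E\big[U_i\big(X_i^2-\mathrm{dist}(X_i,2\beta_i\mathbb Z)^2\big)\big]}{2\beta_i}+O(1)\le C\ell,$$
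because the difference of squares is at most $4X_i(X_i-\beta_i)_+$. Then (8) bounds $\mathrm E\Phi_u$. We have $G_u\le Cu^{-1/2}\Phi_u$ for $u\le N$ and $G_u\le C$ afterwards. Now (9) gives $\|M[\xi]\|_2\le C\ell$.

By (9), the last $m$ slots of $M^\beta[\xi](t+m)$ contribute variance $O(\ell)$. The rest of the difference is (8) for
$$f_i=\xi_i\big(\phi_{\beta_i}(x,u+m)-\phi_{b_i}(x,u)\big).$$
Scaling gives $\partial_\beta\phi=-(\phi+x\partial_x\phi+2u\partial_u\phi)/\beta$. For $u\le N$, it follows that
$$|f_i|\le C\min\{u^{-1/2},\ \ell^4u^{-1}(1+x/R)\}.$$
Larger lags contribute $O(1)$ to $\mathcal V$. Thus $\mathrm E\mathcal V=O(\ln\ell)$, and the terminal term in (9) has mean $O(\ell)$.

(c) By (6), $\mathrm EL[1]\le\mathrm E\sum_iU_i|Y_i|\le C\ell$. Hence (10), (11) and (b) give $\mathrm E|V[\xi]|\le C\ell$.

Let $\psi_i(u)=\frac2{b_i}\sum_je^{-2\pi^2j^2u/b_i^2}$ for $u>0$, and zero otherwise. By (6), $\psi_i*g_{b_i}=1$ on $(0,\infty)$. So
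$$\sum_{m=1}^s(\pi_i-U_{i,t-m})=\int\big(\psi_i(u)-\psi_i(u-s)\big)V_i(t-u)\,du.$$
Since $\psi_i\le C(u^{-1/2}+R^{-1})$ and $|\psi_i'|\le Cu^{-3/2}$, we have $\int\max_i|\psi_i(u)-\psi_i(u-s)|\,du\le C\sqrt s$. This proves (c).

## Appendix D: Proof for Lemma 4

For (a), take
$$\hat\alpha=\frac R{\beta'-\beta}\cdot\frac{\sinh(k(\beta'-\beta)/2)}{\cosh(k\beta'/2)\sinh(k\beta/2)}.$$
For (b), take
$$\hat\alpha_i^0=\frac{1/\hat g_{b_i}}{\sum_j\nu_j/\hat g_{b_j}}-1,\qquad \nu_j=\frac{\pi_j\gamma_j}{\sum_i\pi_i\gamma_i}.$$
By the series in (6), the denominator $\sum_j\nu_j/\hat g_{b_j}$ has real part at least $c/R$ on $\operatorname{Re}\lambda\ge-c/N$, for small $c$. Both transforms are analytic on this half-plane. Their hyperbolic forms show that they are bounded there by $Ce^{-c\sqrt{N|\lambda|}}$. Laplace inversion along $\operatorname{Re}\lambda=-c/N$ shows that the kernels are slow.

The kernel $g_{b_i}+\alpha_i^0*g_{b_i}$ does not depend on $i$, and $\sum_i(\pi_i-U_i)=0$. Hence $V[1]=-\alpha^0\star V$. Since $\sum_i\pi_i\gamma_i\alpha_i^0=0$, this equals $\alpha^0\star e$.

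## Appendix E: Proof for Lemma 5

Fix $z\in[R^{0.68},R^{0.7}]$ and $s=\lceil R^{2/3}\rceil$. Let $\beta_i=b_ie^{\gamma_iz/b_i}$, so that $I_i\ge z$ means $X_i\ge\beta_i$. Interpolate the normalized errors between slots by Brownian motions. A terminal *arrives* when it first hits $\pm\beta_i$ after a delivery. It is then *marked* until its next delivery.

*Step 1: Few terminals arrive in a window.* Let $m_x(u)$ be the density of hits of $\pm\beta$ for Brownian motion started at $x$ and restarted at $0$ after each hit. The exit-time transform $\cosh kx/\cosh k\beta$ [11] gives $\hat m_x=\cosh kx/(\cosh k\beta-1)$. Hence
$$\hat m_x-\hat m_0=\Big(\frac{\sinh(k|x|/2)}{\sinh(k\beta/2)}\Big)^2,\qquad \lambda\hat m_0=\beta^{-2}\prod_{j\ge1}(1+\lambda/\lambda_j)^{-2}.$$
The ratio is the transform of the exit time of $(0,\beta/2)$ from $|x|/2$, restricted to exit at the top [11]. The product is the transform of a sum of exponential variables. Thus $m_x\ge m_0$, and $m_0$ increases to $\beta^{-2}$. Also $\int_u^{u+s}m_x\to s\beta^{-2}$ as $u\to\infty$, uniformly in $x$.

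Let $P_i(t)$ be the number of arrivals of $i$ in $(0,s]$ up to time $t$, plus
$$\int_{(0,s]\cap(t,\infty)}m_y(t'-t)\,dt'.$$
Here $y$ is the current normalized error if $i$ is unmarked, and $y=0$ otherwise. The process $P_i$ is a martingale until an arrival. It cannot increase while $i$ is marked, or at a delivery.

Within a slot, the Brownian motions are independent. So $\prod_i\big(1+(e^{\vartheta/p_i}-1)P_i\big)$ is a supermartingale for $0<\vartheta\le1$. Start it in the remote past. For $\mathcal A=\sum_ip_i^{-1}\mathbf 1\{i\text{ arrives in }(0,s]\}$, we obtain
$$\ln\mathrm Ee^{\vartheta\mathcal A}\le s\sum_i(e^{\vartheta/p_i}-1)\beta_i^{-2}\le\vartheta sK(1-2cz/R)+Cs\vartheta^2.$$
Since $sz^2/R^2\ge R^{0.02}$, w.o.p. $\mathcal A\le sK(1-cz/R)$.

*Step 2: High indices are rare.* Put $\Delta=R^{0.34}$ and $n(z)=\mathrm E\#\{i\in\mathcal U:I_i\ge z\}$. W.o.p., no Brownian motion oscillates by more than $c\Delta$ during $[-s,s]$. W.o.p., no terminal has $\ell^4$ consecutive failed attempts in that period.

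On these events, each terminal arrives at most once in $(0,s]$. One that arrives had no delivery in slots $-s,\dots,-1$, and its index there was at least $z-\Delta+1$. It was unscheduled in at least $s-\ell^4$ of these slots. In each such slot, all $K$ scheduled terminals had index at least $z-\Delta$.

Every delivery with index at least $z$ follows its own arrival. By stationarity, for every $m$,
$$n(z)\le\frac{\mathrm E\mathcal A}s+O(N^{-m})\le\frac{1-cz/R}{1-\ell^4/s}\,n(z-\Delta)+O(N^{-m}).$$
The factor is at most $1-cR^{-0.32}$. Iterating on the order of $R^{0.36}$ times gives $n(R^{0.7})=O(N^{-m})$ for every $m$. Definition 1 now gives the first claim.

*Step 3: $\mathsf P(h)$ for $h=R^{0.7}$.* Take $\beta_i=b_i+2Ch$. W.o.p. $\rho^\beta[1]\le1$, so Lemma 2 gives $H^\beta[\xi]=O_*(\ell)$ for all bounded $\xi$.

For $\kappa=c/N$ with $c$ small, and $\lambda_j$ computed from $\beta_i$, define
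$$\mu_i(u)=\frac2{\beta_iR}\Big(e^{-\kappa u}+2\sum_{j\ge1}\frac{\lambda_je^{-\lambda_ju}-\kappa e^{-\kappa u}}{\lambda_j-\kappa}\Big).$$
Then $\mu_i\ge e^{-\kappa u}/(\beta_iR)$ and $\int\max_i\mu_i\le C$. By (6), $\mu_i*g_{\beta_i}=e^{-\kappa u}/R$ for all $i$. Hence $\mu\star V^\beta=0$, and (10) gives $\mu\star L^\beta=O_*(h)$.

Any slow $\alpha$ satisfies $|\alpha_i|\le C\mu_i$ for a suitable $\kappa$. Since $L_i^\beta\ge0$, we get $\alpha\star L^\beta=O_*(h)$. Then (10) gives $\alpha\star V^\beta=O_*(h)$. Lemma 4(a) transfers this to $V$, because convolutions of slow kernels are slow.

## Appendix F: Proof for Lemma 6

Let $D^\pm=\max_{i\in\mathcal U}(Y_i)_\pm$. We use (13) with $h=R^{0.7}$.

*Lower deviations.* Suppose $D^-\ge y$, with $C\ell\le y\le\max_ib_i$. Take $w=cy$ with $c$ small, and $\beta_i=b_i-w$. By Definition 1, all unscheduled terminals have $Y_i\le-2w$, so $\rho^\beta[1]\le C$. By (13), w.o.p. $H^\beta[1]\ge w/2+V[1]$. Lemma 2 yields
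$$\mathrm P(D^-\ge y)\le\mathrm P(|V[1]|\ge cy)+Ce^{-cy/\ell}+O(N^{-m}).$$
Therefore $\|D^-\|_q\le C_q(\ell+\|V[1]\|_q)$. With Lemmas 4 and 5, this also shows that $D=O_*(R^{0.7})$.

*Upper deviations.* Let $\ell\le w\le R^{0.8}$, $\beta_i=b_i+w$ and $\zeta=D^-+(D^+-2w)_+$. Scheduled terminals satisfy $|Y_i-w|\le w+\zeta$. Fix $\delta>0$. By (7) and (13), w.o.p.
$$H^\beta[1]\le V[1]+\delta w+\mathcal E+K\int\big(\chi(w+\zeta,u)-\chi(w,u)\big)\,du,$$
where $\mathcal E=C\int D^2(N+u)^{-3/2}du$, and $\zeta,D$ are read at lag $u$. Note that $\|\mathcal E\|_q\le CR^{-0.2}\|D\|_q+C_q$.

Lags with $\zeta\le\delta w$ contribute at most $\delta w$ to the integral. By stationarity, the other lags contribute $\mathrm E[\zeta;\zeta>\delta w]$ in mean.

The count $n_w=\#\{i:w\le Y_i\le w+1\}$ is at most $C\rho^\beta[1]$. By Definition 1, it vanishes unless $D\ge cw$. Lemma 2 therefore gives
$$\mathrm En_w\le C\,\mathrm E\big[|V[1]|+\mathcal E+\delta w;\ D\ge cw\big]+C\,\mathrm E[\zeta;\zeta>\delta w]+C\ell e^{-\delta w/\ell}+O(N^{-m}).\tag{16}$$

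Next, apply stationarity and Taylor's formula to $(Y_i-m_q\ell)_+^q$. Choose $m_q$ so large that increments exceeding $(m_q-2)\ell$ contribute at most $C_q$ in total. Using Lemma 5,
$$\mathrm E(D^+-m_q\ell)_+^q\le Cq^2\,\mathrm E\sum_i(Y_i-2\ell)_+^{q-2}+C_q\le Cq^2\int_\ell^{R^{0.8}}w^{q-2}\,\mathrm En_w\,dw+C_q.$$
Insert (16), and use
$$\zeta\mathbf 1\{\zeta>\delta w\}\le2(D^+-2w)_++2D^-\mathbf 1\{2D^->\delta w\}.$$
Integration and Hölder's inequality give
$$\mathrm E(D^+-m_q\ell)_+^q\le(C2^{-q}+C_q\delta)\|D\|_q^q+C_q\big\||V[1]|+\mathcal E\big\|_q\|D\|_q^{q-1}+C_{q,\delta}\big(\|D^-\|_q^q+\ell^q\big).$$
Here $C$ does not depend on $q$ or $\delta$. For large $q$ and then small $\delta$, the first coefficient is at most $0.6^q$. Take $q$-th roots and apply Young's inequality to the second term. Since $\|D\|_q$ is finite, it can be absorbed on the left, which proves the lemma.

## Appendix G: Proof for Lemma 7

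Assume $\mathsf P(h)$ with $\ell\le h\le R^{0.7}$. Lemmas 4 and 6 give $D=O_*(h)$. Put $h'=R^{0.01}h$ and $\eta=\ell+h'^2/R$. We prove the three claims with $\eta$ in place of $\ell$. Two applications suffice: the first takes $R^{0.7}$ to $O(R^{0.42})$, and the second takes this to $O(\ell)$.

*A lower bound on $e$.* Fix $\xi\in[0,1]^N$. For $|z|\le Ch'$ and $\beta_i=b_i+\gamma_iz$, (13) and Lemma 2 give
$$\sum_i\xi_i(V_i-\pi_i\gamma_iz)\le2\rho^\beta[\xi]+\Lambda_z,\qquad 0\le\Lambda_z=O_*(\eta).$$
W.o.p., $D\le h'$. Every unscheduled terminal then has $Y_i\le\gamma_i(\Upsilon+C\eta)$. So $\rho^\beta[\xi]\le C$ whenever $z\ge\Upsilon+C'\eta$.

Take the least such $z\in\eta\mathbb Z$. This choice is random, so we use
$$\Lambda_z\le\delta|z|+\sum_j(\Lambda_{j\eta}-\delta|j|\eta)_+.$$
The sum has $L^q$ norm at most $C_{q,\delta}\eta$, because $(\Lambda-x)_+\le\Lambda^3/x^2$. Thus
$$\|(e[\xi])_-\|_q\le C\delta\|D\|_q+C_{q,\delta}\eta.\tag{17}$$

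*An averaged upper bound.* Let $\theta(u)=CuN^{-2}e^{-cu/N}$ for $u\ge0$, and take $z=h'$. Lemma 2 and (13) give
$$V[1/\gamma]\ge Kz-L^\beta[1/\gamma]-O_*(\eta).$$
Since $\chi(y,s)\le Cy^2s^{-3/2}$,
$$(\theta*\chi(y,\cdot))(u)\le|y|\theta(u)+Cy^2\int s^{-3/2}|\theta(u-s)-\theta(u)|\,ds.$$
The last integral has total mass $O(1/R)$ in $u$. W.o.p., scheduled terminals satisfy $|Y_i/\gamma_i-z|\le z-\Upsilon$. Hence (7) gives
$$\theta*L^\beta[1/\gamma]\le K\,\theta*(z-\Upsilon)+O_*(\eta),$$
and therefore
$$\theta*e[1/\gamma]\le O_*(\eta).\tag{18}$$

*Combining the bounds.* Given a slow $\alpha$, choose $\theta\ge\gamma_i|\alpha_i|$ for all $i$. Then
$$\pm\alpha\star e=\theta*e[1/\gamma]-(\theta/\gamma\mp\alpha)\star e,$$
and the last kernels are nonnegative. By (17), (18) and Minkowski's inequality,
$$\|\alpha\star e\|_q\le C\delta\|D\|_q+C_{q,\delta}\eta.$$
Take $\alpha=\alpha^0$ and $\delta$ small. Lemmas 4(b) and 6 give $D=O_*(\eta)$. Then (17) gives $(e[\xi])_-=O_*(\eta)$. Finally, for every slow $\alpha$,
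$$\alpha\star V=\Big(\sum_i\pi_i\gamma_i\alpha_i\Big)*\Upsilon-\alpha\star e=O_*(\eta),$$
which is $\mathsf P(\eta)$.

## References

[1] X. Zheng, S. Zhou, and Z. Niu, "Urgency of information for context-aware timely status updates in remote control systems," arXiv:2002.07987, 2020.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

[3] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[4] X. Chen, X. Liao, and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652, 2020.

[5] T. Z. Ornee and Y. Sun, "Remote estimation of Gauss-Markov processes over multiple channels: A Whittle index policy," arXiv:2305.04809, 2023.

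[6] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[7] G. Carinci, A. De Masi, C. Giardinà, and E. Presutti, "Free boundary problems in PDEs and particle systems," arXiv:1607.08124, 2016.

[8] R. Atar, "A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection," arXiv:2011.07535, 2020.

[9] O. Vilk, M. Assaf, and B. Meerson, "Fluctuations and first-passage properties of systems of Brownian particles with reset," arXiv:2205.10273, 2022.

[10] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[11] A. N. Borodin and P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser, 2002.
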